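\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\mb}{\bar{m}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Microscopic Limits of Deterministic Mean Field Games\\ under Vanishing Influence:\\ Values Are Determined, Trajectories Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
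\maketitle

\begin{abstract}
Formal derivations of deterministic mean field games from feedback Nash equilibria assume that the derivative of one player's value with respect to another player's state is of order $1/N$. We determine what this hypothesis implies for the microscopic model of Frank, Herty and Trimborn, with bounded Lipschitz coefficients and Lipschitz moment and terminal payoff. If the values are uniformly Lipschitz and the cross derivatives tend to zero at any rate, then every limit of the values is the value of a solution of the mean field game. This needs no noise, monotonicity, symmetry of the equilibria or master equation. The transport equation, in contrast, does not follow from the hypothesis. For smooth nondegenerate data, assuming that the master equation has a smooth and uniformly Pareto inefficient solution, we characterize all limits of equilibrium trajectories by an explicit inequality. They form a continuum, and each is attained by exact $C^1$ equilibria that satisfy the $1/N$ bound. A vanishing fraction of noise traders restores the transport equation.
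\end{abstract}

\section{Introduction}

Mean field game (MFG) models replace a game among many similar agents by two partial differential equations \cite{LL,HMC}. A backward Hamilton--Jacobi--Bellman (HJB) equation gives the value $h$ of an agent, and a forward transport equation gives the distribution $g$ of the agents. For deterministic agents who interact through states and controls, the system reads
\begin{subequations}\label{MFG}
\begin{align}
&\partial_t h+\Big(f+\mb\int u^*\,dg\Big)\cdot\nabla h+\frac12 (u^*)^2=l+\frac{\ab}{2}\int (u^*)^2\,dg,\qquad u^*=\mh\cdot\nabla h,\\
&\partial_t g+\operatorname{div}\Big(\Big[f+\mh\,u^*+\mb\int u^*\,dg\Big]g\Big)=0,\label{transport}\\
&g(0)=g_0,\qquad h(T)=p,
\end{align}
\end{subequations}
where the coefficients depend on $t$, $x$ and a moment of $g$.

Frank, Herty and Trimborn \cite{FHT} derived \eqref{MFG} formally from feedback Nash equilibria of an $N$-player game, by dynamic programming and without measure derivatives. Their argument, like that of Lions in \cite{Notes}, postulates that the value functions satisfy
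\begin{equation}\label{Lions}
\nabla_{x_i}V_i=\Oc(1),\qquad \nabla_{x_j}V_i=\Oc(1/N)\quad (j\ne i).
\end{equation}
These bounds give compactness of the values. They give none for the strategies, which are gradients of the values and may react strongly to the move of a single player. It is therefore not clear what \eqref{Lions} implies.

Outside the linear-quadratic case \cite{HZ}, the convergence theorems for feedback equilibria that we know use independent noise on each player. This holds for the master equation method \cite{CDLL}, the compactness method \cite{Lacker} and the monotonicity method \cite{CJR,JM}. In \cite{CJR} the viscosity may tend to zero, but more slowly than $N^{-1/2}$. Without noise, convergence is known for open-loop equilibria \cite{FS,LM}. The system that describes deterministic feedback equilibria is in general not hyperbolic \cite{BS,Bressan}, and its solvability is listed as open in \cite{CJR,LM}.

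In this work we show that the two halves of the formal derivation have different status. Theorem \ref{thm1} states that \eqref{Lions}, even with $o(1)$ in place of $\Oc(1/N)$, forces every limit of the values to come from a solution of \eqref{MFG}. The proof lets a small sample of players deviate \emph{at the same time}, each in a different way. The others may react as they like, but all deviations are then tested against one and the same population.

Theorem \ref{thm2} states that the equilibrium trajectories need not follow \eqref{transport}, even if \eqref{Lions} holds and \eqref{MFG} has a unique solution. When the master equation has a smooth, uniformly inefficient solution and the controls are nondegenerate, we find all their limits. This includes the construction of exact feedback equilibria for every large $N$. Section 4 applies the construction to the financial market model of \cite{FHT}.

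Several ideas have earlier relatives. Strategies that punish deviations produce many equilibria in differential games \cite{Averboukh}, and many mean field limits in ergodic games \cite{CR}. In those works the payoffs vary, whereas here the limiting payoffs are fixed and the strategies are continuous functions of time and state. Theorem \ref{thm1} is in the spirit of the anti-folk theorems for large repeated games \cite{Green,Sabourian}, and its noise traders resemble the trembles of \cite{Selten}. Our exact equilibria come from the convex integration method of Nash and Gromov \cite{Nash,Gromov}. Their deformation along a curve is inspired by Gromov's local flexibility \cite{Gromov,BH}.

\section{Background and Main Results}

\paragraph{Microscopic Differential Game Model}
Player $i=1,\dots,N$ has state $x_i\in\R^d$ and control $u_i\in\R$. Put $n=dN$, $\mu_{\x}=\frac1N\sum_k\delta_{x_k}$ and $\rho[\mu]=\int\Phi\,d\mu$. A subscript $i$ on $f,\mh,\mb,l,p$ means evaluation at $x_i$ and $\rho[\mu_{\x}]$. The dynamics are
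\begin{equation}\label{dyn}
\dot x_i=f_i+\mh_i u_i+\mb_i\,\frac1N\sum_{k\ne i}u_k,\qquad\text{in short}\quad \dot{\x}=F(t,\x,u)=F^0+\sum_k M^k u_k .
\end{equation}
Player $i$ maximizes $p_i(\x(T))-\int_0^T L_i\,dt$, where
\[
L_i=l_i+\frac12u_i^2+\frac{\ab}{2N}\sum_{k\ne i}u_k^2=:l_i+(Au^2)_i,\qquad \ab\ge0 .
\]
Squares, square roots and inequalities of vectors in $\R^N$ are taken componentwise. This is the non-local coupling of \cite{FHT}, with the controls rescaled so that the own cost has weight one. The choice $\mb=0$, $\ab=0$ gives the classical coupling.

\begin{assumption}\label{A1}
The functions $f,\mh,\mb,l$ of $(t,x,\rho)$ are bounded and Lipschitz. The functions $p(x,\rho)$ and $\Phi(x)$ are Lipschitz.
\end{assumption}

\paragraph{Nash Equilibria}
We treat continuous time together with the Euler discretization used in \cite{FHT}. For a step $\Delta>0$ dividing $T$ and a grid time $t<T$, let
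\[
G_i(t,\x,u)=\frac{V_i(t+\Delta,\x+\Delta F(t,\x,u))-V_i(t,\x)}{\Delta}-L_i(t,\x,u).
\]
For $\Delta=0$ we require $V\in C^1$ and let $G_i=\partial_tV_i+F\cdot\nabla V_i-L_i$.

\begin{definition}
Values $V=(V_1,\dots,V_N)$ and feedbacks $u^V(t,\x)$ form an \emph{equilibrium} if $V_i(T,\cdot)=p_i$ and, at every $(t,\x)$ and for every $i$,
\[
0=G_i(t,\x,u^V)=\max_{w\in\R}G_i(t,\x,w,u^V_{-i}).
\]
An equilibrium with $\Delta=0$ is called \emph{classical}.
\end{definition}

A trajectory is an Euler polygon if $\Delta>0$, and any solution of \eqref{dyn} if $\Delta=0$. The integral of $G_i$ along a trajectory is the payoff of player $i$ minus the initial value of $V_i$. Hence every trajectory of $u^V$ pays $V_i$, and no unilateral deviation pays more. This holds from every initial time and state, and does not need uniqueness of trajectories.

\paragraph{Scaling Assumption}
We replace \eqref{Lions} by a weaker hypothesis.

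\begin{assumption}[Vanishing influence]\label{A2}
The $V^N$ are equilibria with steps $\Delta_N\ge0$, $\Delta_N\to0$. There are $C$ and $\delta_N\to0$ such that
\[
|V_i^N(t,\x)-V^N_i(t,\y)|\le C|x_i-y_i|+\delta_N\sum_{j\ne i}|x_j-y_j| .
\]
\end{assumption}

We take $\delta_N\ge1/N$ without loss of generality. We say that initial states $\x^N$ \emph{have limit} $g_0$ if all $x_i^N$ lie in a fixed ball and $\mu_{\x^N}\to g_0$ weakly.

\paragraph{Mean Field Game Solutions}
We use the Lagrangian form of \eqref{MFG}, which allows $h$ to have kinks.

\begin{definition}
A \emph{population} is the law of a random pair $(X_0,u)$ with values in a bounded subset of $\R^d\times L^\infty(0,T)$, measurable as a map into $\R^d\times L^2$. Its paths $X$ solve
\begin{equation}\label{mv}
\dot y=f(t,y,\rho_t)+\mh(t,y,\rho_t)\,v_t+\mb(t,y,\rho_t)\,\E u_t,\qquad \rho_t=\E\Phi(X_t),
\end{equation}
with $v=u$. We write $g_t$ for the law of $X_t$ and call the law of the path $X$ the \emph{flow}. For $v\in L^2(t,T)$, let $y$ solve \eqref{mv} with $y_t=x$, and set
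\[
J(t,x,v)=p(y_T,\rho_T)-\int_t^T\Big(l(s,y_s,\rho_s)+\frac12v_s^2+\frac\ab2\E u_s^2\Big)ds,\qquad h(t,x)=\sup_vJ(t,x,v).
\]
The population is an \emph{MFG solution} if $J(0,X_0,u)=h(0,X_0)$ almost surely.
\end{definition}

Nearly optimal controls are bounded in $L^2$, so $h$ is continuous. The \emph{empirical flow} of a trajectory is the empirical measure of its $N$ paths. Flows are compared in any metric for weak convergence on $C([0,T];\R^d)$.

\paragraph{Main Result}
Fix a countable set $\mathcal D\subset C([0,T])$ that is dense in $L^2$. Fix also a probability on $\mathcal D$ that charges every element and under which $\|v\|_\infty^2$ is integrable. By \emph{$k$ noise traders} we mean $k$ players, chosen uniformly at random, who use independent controls drawn from this probability while all other players keep their equilibrium feedbacks.

\begin{theorem}[Values]\label{thm1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let the initial states $\x^N$ have limit $g_0$.
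\begin{itemize}
\item[i)] Every subsequence has a further subsequence along which
\[
\frac1N\sum_i\big|V_i^N(0,\x^N)-h(0,x_i^N)\big|\to0,
\]
where $h$ is the value of an MFG solution starting from $g_0$. If that solution is unique, then the maximum over $i$ tends to zero along the whole sequence.
\item[ii)] Let $k_N\to\infty$ and $k_N\delta_N\to0$. With $k_N$ noise traders and any measurable choice of trajectories, the distance from the empirical flow to the set of flows of MFG solutions starting from $g_0$ tends to zero in probability.
\item[iii)] Suppose that $V_i^N(t,\x)-U(t,x_i,\mu_{\x})\to0$ uniformly in $i$, $t$ and $\max_j|x_j|\le R$, for every $R$. Let $U$ be continuous, with the Wasserstein distance $W_1$ on measures. Then some MFG solution starting from $g_0$ satisfies $h(t,x)=U(t,x,g_t)$ for all $(t,x)$.
\end{itemize}
\end{theorem}

The theorem holds equally from any initial time. Part iii) says that every limit $U$ solves the master equation in the sense of characteristics.

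To describe the trajectories without noise traders we need the master equation itself. Let $D_\mu$ be the Lions derivative \cite{CDLL}. Suppressing $t$ and $\mu$, put $u^*=\mh\cdot\nabla_xU$ and $v^*=f+\mh u^*+\mb\int u^*d\mu$. The equation is
\begin{equation}\label{master}
\partial_tU+v^*(x)\cdot\nabla_xU+\int v^*(y)\cdot D_\mu U(x,y)\,\mu(dy)=l+\frac12(u^*)^2+\frac\ab2\int(u^*)^2d\mu,\qquad U(T)=p .
\end{equation}
The effect of the control at $y$ on the payoff at $x$ is measured by the kernels
\begin{align*}
K_0(x,y)&=\mh(y)\cdot D_\mu U(x,y)+\mb(x)\cdot\nabla_xU(x)+\int\mb(y')\cdot D_\mu U(x,y')\,\mu(dy')-\ab\,u^*(y),\\
K(x,y)&=2K_0(x,y)-\frac{2\ab}{1+\ab}\int K_0(x',y)\,\mu(dx').
\end{align*}

\begin{assumption}\label{A3}\leavevmode
\begin{itemize}
\item[a)] The data are smooth, and all their derivatives of positive order are bounded. Moreover $\inf|\mh|>0$, and $\beta:=\mh\cdot\mb/|\mh|^2$ satisfies $\inf\beta>-1$.
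\item[b)] Equation \eqref{master} has a solution on $[0,T]\times\R^d\times\mathcal P_2(\R^d)$ whose iterated derivatives of positive order are bounded and continuous. This refers to $t$, $x$, $\mu$ and the space variables created by $D_\mu$.
\item[c)] (Uniform Pareto inefficiency.) There is a bounded Lipschitz function $\zeta(t,y,\mu)$ such that $\int K(t,x,y,\mu)\,\zeta(t,y,\mu)\,\mu(dy)\ge1$ for all $(t,x,\mu)$.
\end{itemize}
\end{assumption}

\begin{definition}
For a population let $z_t=u_t-u^*(t,X_t,g_t)$, and let $\E'$ denote expectation over an independent copy $(X',z')$. The population is \emph{admissible} if, almost surely and for almost every $t$,
\begin{equation}\label{adm}
z_t^2\le\E'\big[K(t,X_t,X'_t,g_t)\,z'_t\big].
\end{equation}
\end{definition}

\begin{theorem}[Trajectories]\label{thm2}
Let Assumptions \ref{A1} and \ref{A3} hold. Let $\x^N$ have limit $g_0$, with all $x_i^N$ in the support of $g_0$.
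\begin{itemize}
\item[i)] The MFG solution is unique. It is given by $z=0$ and $h(t,x)=U(t,x,g_t)$.
\item[ii)] For classical equilibria that satisfy Assumption \ref{A2}, every limit of empirical flows of trajectories from $\x^N$ is the flow of an admissible population.
\item[iii)] Conversely, take any admissible population starting from $g_0$. For all large $N$ there are classical equilibria that satisfy \eqref{Lions} and $\sup|V_i^N(t,\x)-U(t,x_i,\mu_{\x})|\le C/N$, such that the empirical flows of all their trajectories from $\x^N$ converge to its flow.
\item[iv)] There is a continuum of such flows.
\end{itemize}
\end{theorem}

For $\ab=0$, inequality \eqref{adm} says that what an agent loses by leaving the MFG control is at most what he gains because the others leave it. In the $N$-player game the surplus is spent on rapid oscillations of the controls, so the payoffs stay at their MFG level.

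The equilibria in iii) are built for the given initial states, although they are equilibria from every state. We do not claim that they are symmetric or of class $C^2$. In particular they need not have the form $W(t,x_i,\rho)$ with $W\in C^2$ that is also assumed in \cite{FHT}.

\begin{remark}
Assumption \ref{A3} holds for nonlinear games on arbitrary horizons. Take $d=1$, $f=\mb=l=\ab=0$, $\mh=1$ and $\Phi(x)=x$. Let $p$ be smooth with bounded derivatives, $p_{xx}\le0$, $p_{x\rho}\le0$ and $\inf p_\rho>0$. The equations $Y=x+(T-t)p_x(Y,R)$ and $R=\int Y\,d\mu$ define smooth functions $Y(t,x,R)$ and $R(t,\mu)$. Then $U=p(Y,R)-\frac{T-t}{2}p_x(Y,R)^2$ satisfies b). Its derivative
\[
D_\mu U(x,y)=\frac{p_\rho(Y(x),R)\ \partial_xY(y)}{1-\int\partial_RY\,d\mu}
\]
is bounded below by a positive constant, so c) holds with a constant $\zeta$.
\end{remark}

\section{Main Result}

\paragraph{Bellman Principle with Many Deviators}
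The definition of an equilibrium concerns one deviator. Vanishing influence extends it to many.

\begin{lemma}\label{many}
Under Assumptions \ref{A1} and \ref{A2} the feedbacks are bounded uniformly in $N$. If $u_j=u_j^V$ for all $j$ outside a set $S$, then for every $i$
\[
G_i(t,\x,u)\le C\delta_N\sum_{j\in S}(1+u_j^2).
\]
If also $u_i=u_i^V$, the same bound holds for $|G_i(t,\x,u)|$.
\end{lemma}

\begin{proof}
A unit change of $u_k$ changes the velocity of player $k$ by at most $C$, and every other velocity by at most $C/N$. By Assumption \ref{A2}, the function $G_i+L_i$ is therefore $C$-Lipschitz in $u_i$ and $C\delta_N$-Lipschitz in each $u_k$ with $k\ne i$. Comparing $u_i^V$ with the control $0$ gives $\frac12(u_i^V)^2\le C|u_i^V|$, so the feedbacks are bounded.

Now replace $u_j$ by $u_j^V$ for all $j\in S\setminus\{i\}$. This changes $G_i$ by at most the stated bound. The result is $G_i(t,\x,u_i,u_{-i}^V)$, which is nonpositive and vanishes if $u_i=u_i^V$.
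\end{proof}

\paragraph{Mean Field Limit}
\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Step 1: the sample.} The numbers $Y_i=V_i^N(0,\x^N)$ are payoffs of bounded controls, so they are bounded. Given any subsequence, extract one along which the empirical law of $(x_i^N,Y_i)$ converges to some $\pi$.

Introduce $k_N$ noise traders as in ii). They form a set $S_N$ and use controls $v_j$. The random variable
\[
\eps_N=\delta_N\sum_{j\in S_N}\big(1+\|v_j\|_\infty^2\big)
\]
tends to zero in mean. Let $O$ be a member of a countable base of $\R^{d+1}$ that meets the support of $\pi$, and let $v\in\mathcal D$. The fraction of players with $(x_i^N,Y_i)\in O$ has a positive lower limit. Hence, with probability tending to one,
\begin{equation}\label{rich}
\text{some } j\in S_N \text{ has } (x_j^N,Y_j)\in O \text{ and } v_j=v .
\end{equation}
Along a further subsequence, almost surely, $\eps_N\to0$ and each of these countably many statements holds for all large $N$.

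Fix such a realization and any corresponding trajectories. By Lemma \ref{many} the realized payoffs $P_i$ satisfy
\begin{equation}\label{pay}
P_j\le Y_j+C\eps_N\quad(j\in S_N),\qquad |P_i-Y_i|\le C\eps_N\quad(i\notin S_N).
\end{equation}

\emph{Step 2: the limit population.} The controls $u_i$ with $i\notin S_N$ lie in a ball of $L^\infty$, which is compact and metrizable in the weak topology of $L^2$. Along a subsequence, the empirical law of $(x_i^N,Y_i,u_i,\int u_i^2)$ over these players converges to the law of some $(X_0,Y,u,\mathcal E)$. Here $(X_0,Y)$ has law $\pi$, and $\mathcal E\ge\int u^2$ by lower semicontinuity.

Since $\delta_N\ge1/N$, the noise traders contribute $\Oc(\eps_N)$ to the averages of $\Phi(x_k)$, $u_k$ and $u_k^2$. Thus the average control converges weakly to $\E u$. The empirical moments are equi-Lipschitz in time, so we may assume that they converge uniformly to some $\rho$.

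The dynamics are affine in the controls. Suppose that, for a sequence of players, the initial states converge and the controls are bounded and converge weakly to $v$. By the Arzel\`a--Ascoli theorem and uniqueness for the limit equation, their paths converge uniformly to the solution of the differential equation in \eqref{mv}. The same holds for Euler polygons, since $\Delta_N\to0$. It follows that $\rho_t=\E\Phi(X_t)$ and that the empirical flows converge to the flow of the population $(X_0,u)$.

\emph{Step 3: optimality.} Let $J$ be the payoff for this population, and put $c=\frac\ab2\E\big(\mathcal E-\int u^2\big)$. Every point in the support of the limit law is approached by players outside $S_N$. By \eqref{rich}, its first two coordinates are also approached by noise traders who use any prescribed $v\in\mathcal D$. Passing to the limit in \eqref{pay} gives, almost surely and for all $v\in\mathcal D$,
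\[
J(0,X_0,v)-c\ \le\ Y\ =\ J(0,X_0,u)-\frac12\Big(\mathcal E-\int u^2\Big)-c .
\]
The supremum of the left side is $h(0,X_0)-c$, because $J$ is continuous on $L^2$. Therefore $\mathcal E=\int u^2$, $c=0$ and $Y=J(0,X_0,u)=h(0,X_0)$.

So the population is an MFG solution, and the average in i) tends to $\E|Y-h(0,X_0)|=0$. Steps 2 and 3 apply to every subsequence of the one chosen in Step 1. Along the latter, the distance in ii) thus tends to zero almost surely. As the original subsequence was arbitrary, ii) follows.

\emph{Step 4: the maximum.} Suppose that the solution is unique, so that $J$ and $h$ do not depend on any of our choices. Take players $i_N$ with $(x^N_{i_N},Y_{i_N})\to(x,Y_*)$ along a subsequence. We may assume $i_N\notin S_N$. Then \eqref{pay} and lower semicontinuity give $Y_*\le h(0,x)$. Next add $i_N$ to $S_N$ with a fixed control $v\in\mathcal D$ and repeat Steps 2 and 3. This gives $Y_*\ge J(0,x,v)$. Hence $Y_*=h(0,x)$.

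\emph{Step 5: proof of iii).} Enumerate the triples $(t,y,v)$ with $t<T$ rational, $y\in\mathbb Q^d$ and $v\in\mathcal D\cup\{*\}$. Assign one further player to each of the first $r_N$ triples. He starts at $y$ and uses the control $0$ up to time $t$, rounded to the grid. Afterwards he uses $v$, or his feedback if $v=*$.

Let $r_N\to\infty$ so slowly that these players add $o(1)$ to $\eps_N$ and to the first moments, and that $V^N_i-U\to0$ uniformly along the trajectory. Steps 1--3, applied to the remaining players, again produce an MFG solution. Moreover $\frac1N\sum_k\int_t^Tu_k^2\to\E\int_t^Tu^2$. Indeed, lower semicontinuity holds on $[0,t]$ and on $[t,T]$, and there is no loss on $[0,T]$.

Apply Lemma \ref{many} on $[t,T]$ to the player of $(t,y,v)$, and let $y_t$ be his limit position at time $t$. For $v\in\mathcal D$ we get $J(t,y_t,v)\le U(t,y_t,g_t)$. For $v=*$ we get $U(t,y_t,g_t)\le h(t,y_t)$. So $h=U$ at these points. They are dense, because $y\mapsto y_t$ is a homeomorphism, and continuity finishes the proof.
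\end{proof}

\subsection{Construction of Equilibria}

From now on $\Delta=0$ and the coefficients are smooth. For any $V\in C^1$ define the feedback, the residual and the \emph{influence matrix} by
\[
u_i^V=M^i\cdot\nabla V_i,\qquad E[V]=G(t,\x,u^V),\qquad B[V]_{ik}=M^k\cdot\nabla V_i-\frac\ab Nu_k^V\ \ (k\ne i),\qquad B[V]_{ii}=0 .
\]
Classical equilibria are the solutions of $E[V]=0$ with $V_i(T,\cdot)=p_i$. Since $G$ is quadratic in the controls,
\begin{align}
G(t,\x,u^V+z)&=E[V]+B[V]z-Az^2,\label{id1}\\
E[V+w]&=E[V]+B[V]u^w-A(u^w)^2+\partial_tw+F(t,\x,u^V+u^w)\cdot\nabla w.\label{id2}
\end{align}
We write $D=(\partial_t,\nabla)$. Vectors $\xi^k\in\R^n$ are \emph{dual} if $\xi^k\cdot M^j=\delta_{jk}$. Propositions \ref{correct} and \ref{steer} below hold for arbitrary smooth $F^0$, $M^k$ and $l_i$.

\paragraph{Correction of Approximate Equilibria}
Let $\Omega$ be relatively open in $[0,T)\times\R^n$, and let $\Lambda\ge n+2$. Call $V\in C^1(\Omega)$ \emph{$\Lambda$-regular} if at every point:
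\begin{itemize}
\item the norms of $F^0$, $M^k$, $\nabla V$, $A$ and $A^{-1}$ are at most $\Lambda$;
\item there are dual vectors of norm at most $\Lambda$;
\item there is $\zeta\in\R^N$ with $|\zeta|\le\Lambda$ and $A^{-1}B[V]\zeta\ge\one:=(1,\dots,1)^\top$.
\end{itemize}

\begin{proposition}\label{correct}
There is an absolute constant $C_0$ with the following property. Let $V$ be $\Lambda$-regular, and let $\eps,\eta$ be positive continuous functions on $\Omega$ with $|E[V]|<\eps\le\Lambda^{-C_0}$. Then there is $V'\in C^1(\Omega)$ with
\[
E[V']=0,\qquad |V'-V|\le\eta,\qquad |DV'-DV|\le\eps^{1/5}.
\]
\end{proposition}

\begin{proof}
In this proof the constant in $\Oc(\cdot)$ is a power of $\Lambda$ with an absolute exponent, and $C_0$ is chosen last. By approximation in the fine $C^1$ topology we may assume that $V$ is smooth.

We construct a smooth perturbation that is smaller than any prescribed positive continuous function, changes $DV$ by $\Oc(\eps^{1/4})$, and leaves a residual $\Oc(\eps^{5/4})$. This suffices. For large $C_0$ the new residual is below $\eps/2$, so we can repeat the construction with $\eps/2,\eps/4,\dots$. The changes of $DV$ add up to less than $\eps^{1/5}/2$. All iterates are thus $2\Lambda$-regular, and they converge locally in $C^1$ to $V'$.

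\emph{Waves.} The perturbation is made in two steps. Each step uses a new locally finite cover of $\Omega$ by relatively compact patches, of multiplicity at most $n+2$, and smooth cut-offs with $\sum\chi^2=1$. A subscript $0$ denotes the value at a base point of the patch at the start of the step. The patches are so small that $\eps$ varies by at most a factor two on each of them, and that $DV$, $E$, $F^0$, $M^k$ oscillate by at most $\eps_0^2$.

On each patch we add $N$ waves, one after another, of the form
\[
w=\lambda^{-1}\Big(a\sin\theta+\frac b2\sin2\theta\Big),\qquad\theta=\lambda(\tau t+\xi\cdot\x).
\]
Here $(\tau,\xi)$ is constant, and $a,b$ are smooth, $\R^N$-valued and supported in the patch. Below, $V$ and $B=B[V]$ refer to the function that includes all earlier waves. Put
\begin{gather*}
r=a\cos\theta+b\cos2\theta,\qquad \Xi=\diag(\xi\cdot M^j),\qquad z=\Xi r,\\
\sigma=\tau+\xi\cdot F(t,\x,u^V),\qquad\sigma'=\sigma+\sum_j\Xi_{jj}z_j .
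\end{gather*}
Then $Dw=r\otimes(\tau,\xi)$, and by \eqref{id2} the residual changes by
\begin{equation}\label{wave}
Bz-Az^2+\sigma'r,
\end{equation}
both up to terms that vanish uniformly as $\lambda\to\infty$. We choose $\lambda$ so large that these terms are below $\eps^2$ and that $w$ is as small as required. In each step, every point is touched by at most $N(n+2)$ waves.

\emph{Step 1: moving the residual into the range of $B$.} We have $B_0\zeta\ge A\one\ge\frac12\one$. Let $\vartheta$ be a fixed, sufficiently negative power of $\Lambda$. Choose $y^k=\e_k+\vartheta_k\zeta$ with $\vartheta_k\in[\vartheta,2\vartheta]$ such that $|(B_0y^k)_j|\ge\vartheta/(8N)$ for all $j$. This is possible, because each $j$ excludes an interval of length at most $\vartheta/(2N)$.

The matrix $Y$ with columns $(y^k)^2$ is so close to the identity that $Y^{-1}A^{-1}B_0\zeta\ge\frac12\one$. Hence there are numbers $\varkappa=\Oc(\eps)$ and $\kappa_k=\Oc(\eps^{1/2})$ with
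\begin{equation}\label{decomp}
E_0+\varkappa B_0\zeta=\frac12\sum_k\kappa_k^2A(y^k)^2 .
\end{equation}
For the $k$-th wave choose $\xi$ with $\xi\cdot M_0^j=-y_j^k/(B_0y^k)_j$ for all $j$, and $\tau$ with $\sigma_0=1$. Set
\[
y=\kappa_k\chi\,y^k,\qquad a=-By,\qquad b=\tfrac12Ay^2 .
\]
Each wave changes $DV$ by $\Oc(\eps^{1/2})$. Throughout the step we therefore have $B=B_0+\Oc(\eps^{1/2})$, $\sigma'=1+\Oc(\eps^{1/2})$ and $z=y\cos\theta+\Oc(\eps)$. In particular $Az^2=b(1+\cos2\theta)+\Oc(\eps^{3/2})$, so \eqref{wave} equals
\[
-b+B(z-\sigma'y\cos\theta)+\Oc(\eps^{3/2}),\qquad\text{with } z-\sigma'y\cos\theta=\Oc(\eps).
\]
Sum over all waves and use \eqref{decomp}. The new residual is $Bc+\Oc(\eps^{3/2})$, where $c$ is a continuous $\R^N$-valued function of size $\Oc(\eps)$.

\emph{Step 2: removing $Bc$.} Take the new patches so small that $c$ also oscillates by at most $\eps_0^2$. For the $k$-th wave let $\xi$ be the $k$-th dual vector at the base point, and choose $\tau$ with $\sigma_0=2(c_0)_k\,\eps_0^{-1/2}$. Set
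\[
\kappa=\eps_0^{1/4}\chi,\qquad a=\kappa(\sigma\e_k-B\e_k),\qquad b=\tfrac12\kappa^2B\e_k .
\]
Since $B_{kk}=0$, we have $z=\sigma\kappa\cos\theta\,\e_k+\Oc(\eps^2)$. By induction over the waves at a point, $DV$ changes by $\Oc(\eps^{1/4})$ during the step, while $u^V$ changes only by $\Oc(\eps^{3/4})$. Thus $\sigma=\sigma_0+\Oc(\eps^{3/4})=\Oc(\eps^{1/2})$. Up to $\Oc(\eps^{5/4})$, the change \eqref{wave} is
\[
\sigma\Big[\kappa\cos\theta+(1+\kappa\cos\theta)\Big(-\kappa\cos\theta+\frac{\kappa^2}2\cos2\theta\Big)\Big]B\e_k
=\sigma\Big[-\frac{\kappa^2}{2}+\Oc(\kappa^3)\Big]B\e_k .
\]
This equals $-\chi^2(c_0)_kB_0\e_k+\Oc(\eps^{5/4})$. The sum over all waves cancels $Bc$ up to $\Oc(\eps^{5/4})$.
\end{proof}

\paragraph{Existence for Large $N$}
Put $U_i^N(t,\x)=U(t,x_i,\mu_{\x})$ and $\nabla_j=\nabla_{x_j}$. The chain rule gives
\[
\nabla_jU_i^N=\delta_{ij}\nabla_xU(x_i)+\frac1ND_\mu U(x_i,x_j).
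\]
Moreover $A^{-1}=2\big(I-\frac{\ab}{(1+\ab)N}\one\one^\top\big)+\Oc(1/N)$ as an operator on $\ell^\infty$. Suppose that $V$ satisfies
\begin{equation}\label{close}
|V_i-U_i^N|\le\frac CN,\qquad|\nabla_j(V_i-U_i^N)|\le\frac CN\Big(\delta_{ij}+\frac1N\Big).
\end{equation}
Then $V$ satisfies \eqref{Lions} and $|B[V]_{ik}|\le C/N$. For $z$ bounded in $\ell^\infty$ we also have
\begin{equation}\label{kernel}
u_i^V=u^*(x_i)+\Oc(1/N),\qquad (A^{-1}B[V]z)_i=\frac1N\sum_kK(x_i,x_k)z_k+\Oc(1/N).
\end{equation}

Dual vectors are given by $\xi^k_j=c_{kj}\mh_j/|\mh_j|^2$, where $(c_{kj})$ is the inverse of $\diag(1-\beta_j/N)+\frac1N(\beta_j)_j\one^\top$. Since $\inf\beta>-1$, the Sherman--Morrison formula shows that this inverse exists for large $N$ and that
\begin{equation}\label{dual}
|\xi_j^k|\le C(\delta_{jk}+1/N).
\end{equation}

\begin{proposition}\label{exist}
Under Assumptions \ref{A1} and \ref{A3} there is, for every large $N$, a classical equilibrium that satisfies \eqref{close}.
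\end{proposition}

\begin{proof}
\emph{A class of functions.} For a multi-index $\alpha$ in $(t,\x)$, let $I(\alpha)$ be the set of players whose coordinates occur in $\alpha$. A family $(R_i)$ of smooth functions, depending on $N$, belongs to $\Sc$ if
\[
|\partial^\alpha R_i|\le C_{|\alpha|}N^{-|I(\alpha)\setminus\{i\}|}\quad\text{for all }\alpha.
\]
For families $(R_{ij})$ we replace $\{i\}$ by $\{i,j\}$. The class is closed under products, under $\nabla_i$, under $R_{ij}\mapsto\frac1N\sum_jR_{ij}$, and under $R_i\mapsto N(1-\delta_{ij})\nabla_jR_i$. It contains the bounded functions of $(t,x_i,x_j,\mu_{\x})$ whose derivatives are all bounded. Hence \eqref{master} gives $E[U^N]\in N^{-1}\Sc$.

Let $b_i,H_i,H_{ij},R_i$ belong to $\Sc$, and put $\mathcal T=\partial_t+\sum_jb_j\cdot\nabla_j$. We claim that the solution of
\begin{equation}\label{lin}
\mathcal Tq_i+H_iq_i+\frac1N\sum_jH_{ij}q_j=R_i,\qquad q(T)=0,
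\end{equation}
belongs to $\Sc$. This is a linear ODE along the flow of $b$, so for fixed $N$ the solution is smooth with bounded derivatives. Let $n_r(t)$ be the supremum of $N^{|I(\alpha)\setminus\{i\}|}|\partial^\alpha q_i(t,\cdot)|$ over $i$ and over spatial $\alpha$ with $|\alpha|\le r$.

Applying $\partial^\alpha$ to \eqref{lin} produces commutator terms $\partial^{\alpha'}b_j\cdot\nabla_j\partial^{\alpha-\alpha'}q_i$ with $\alpha'\ne0$. Each is at most $Cn_rN^{-|I(\alpha)\setminus\{i\}|}$, with an extra factor $1/N$ unless $j\in I(\alpha)\cup\{i\}$. The sum over $j$ thus obeys the same bound, and so do the terms containing $H$. Hence $n_r(t)\le C\int_t^T(1+n_r)$, and Gronwall's lemma bounds $n_r$. Time derivatives are read off from the equation. This proves the claim.

\emph{Improving the residual.} Suppose that $W-U^N\in N^{-1}\Sc$, $W_i(T,\cdot)=p_i$ and $E[W]=N^{-m}R$, with $R\in\Sc$ and $m\ge1$. The families $b=F(t,\x,u^W)$ and $Q_{ij}=NB[W]_{ij}\mh_j$ belong to $\Sc$. By the claim, the equations
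\begin{align*}
\mathcal Tq_i+(\nabla_ib_i)^\top q_i+\frac1N\sum_j(\nabla_iQ_{ij})^\top q_j&=-\nabla_iR_i,&q(T)&=0,\\
\mathcal Tw_i+\frac1N\sum_jQ_{ij}\cdot q_j&=-R_i,&w(T)&=0,
\end{align*}
define $q,w\in\Sc$. Apply $\nabla_i$ to the second equation and subtract the first:
\[
\big(\mathcal T+(\nabla_ib_i)^\top\big)(\nabla_iw_i-q_i)=-\sum_{j\ne i}\Big((\nabla_ib_j)^\top\nabla_jw_i+\frac1N(\nabla_iq_j)^\top Q_{ij}\Big)\in N^{-1}\Sc .
\]
By the claim again, $\nabla_iw_i-q_i\in N^{-1}\Sc$, and so $u_i^w-\mh_i\cdot q_i\in N^{-1}\Sc$. Now \eqref{id2} gives $E[W+N^{-m}w]\in N^{-m-1}\Sc$.

\emph{Conclusion.} Starting from $U^N$, we reach an integer $m\ge2C_0+12$. Add $(T-t)E[W](T,\x)$ to $W$. The residual stays in $N^{-m}\Sc$ and now vanishes at $t=T$. For large $N$ and $t<T$ it is thus smaller than $\eps=N^{1-m}(T-t)$.

By \eqref{kernel}, \eqref{dual} and Assumption \ref{A3} c), $W$ is $N^2$-regular. Apply Proposition \ref{correct} on $[0,T)\times\R^n$ with $\eta=(T-t)^2/N$. The correction has gradient at most $N^{-2}$, and it extends by zero to $t=T$ as a $C^1$ function.
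\end{proof}

\paragraph{Prescribing the Trajectory}
We now modify an equilibrium in a thin tube, so that its trajectory follows a given curve while its values hardly change.

\begin{proposition}\label{steer}
Let $A$ be invertible and $T'<T$. Let $V\in C^1$ solve $E[V]=0$ near the graph of a curve $\gamma:[0,T']\to\R^n$, along which there are continuous dual vectors $\xi^k$. Suppose that $\dot\gamma=F(t,\gamma,u^V+z)$ with $z$ continuous and
\[
\nu:=A^{-1}B[V]z-z^2>0\quad\text{on }[0,T'].
\]
For every small $\eta>0$ there is a $C^1$ solution of $E[V']=0$ with the following properties.
\begin{itemize}
\item[a)] $|V'-V|\le\eta$, and $V'=V$ outside the $\eta$-neighborhood of the graph.
\item[b)] On $[0,T'-\eta]$ the trajectory of $V'$ from $\gamma(0)$ is unique and stays within $\eta$ of $\gamma$.
\item[c)] If $|B[V]_{ik}|\le b/N$ and $|\xi_j^k|\le b(\delta_{jk}+1/N)$ along $\gamma$, then $|\nabla_j(V_i'-V_i)|\le C(\delta_{ij}+1/N)$, where $C$ depends only on $b$ and $\ab$.
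\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: a family of differentials.} Write $B(t)$ for $B[V]$ along $\gamma$, and put $v=u^V+z$. Given $u\in\R^N$ and a matrix $B'$ with zero diagonal, we define a differential $\Theta(t,u,B')$ at the point $(t,\gamma(t))$. Its spatial part is $\nabla V_i+\sum_k\Gamma_{ik}\xi^k$, where
\[
\Gamma_{ii}=u_i-u_i^V,\qquad\Gamma_{ik}=B'_{ik}-B_{ik}(t)+\frac\ab N(u_k-u_k^V)\quad(k\ne i).
\]
Its time part is chosen so that the residual vanishes. Thus $\Theta(t,u,B')$ has feedback $u$ and influence matrix $B'$.

For $|a|\le2$ and $0\le s\le4$ put
\[
u(t,a,s)=v+a\sqrt\nu-sz,\qquad B(t,s)=\diag(\pi)B(t),\qquad\pi_i=\frac{(A\nu+sAz^2)_i}{(A\nu+Az^2)_i}\in(0,4].
\]
Then $A^{-1}B(t,s)z(t)=\nu+sz^2>0$. Let $\mathcal K$ be the compact set of all $\Theta(t,u(t,a,s),B(t',s))$ with $t,t'\in[0,T']$, together with their base points. There is a $\Lambda$ such that every function whose differentials are close enough to $\mathcal K$ is $\Lambda$-regular.

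By \eqref{id1}, the differential $\Theta=\Theta(t,u(t,a,s),B(t,s))$ satisfies
\begin{equation}\label{holo}
\Theta\cdot\big(1,F(t,\gamma,v+a\sqrt\nu)\big)=L(t,\gamma,v+a\sqrt\nu)+sA\nu .
\end{equation}
For $s=0$ this identity holds with any influence matrix. For $(a,s)=(0,1)$ we have $\Theta=DV$.

\emph{Step 2: a chain of curves.} Let $q$ be large, and let $\theta_1,\dots,\theta_q$ be independent uniform angles. Put
\[
Z=c_q\sin\Big(q^{-1/2}\sum_r\cos\theta_r\Big),
\]
with $c_q>0$ chosen so that $\E Z^2=1$. Then $\E Z=0$. The central limit theorem gives $c_q^{-2}\to(1-e^{-1})/2>1/4$, so $|Z|\le2$.

Let $a_r$ and $s_r$ be the conditional mean and variance of $Z$ given $\theta_1,\dots,\theta_r$. They change by $\Oc(q^{-1/2})$ from $r$ to $r+1$. We have $(a_0,s_0)=(0,1)$ and $s_q=0$, and both $a_r$ and $a_r^2+s_r$ are martingales.

Substitute $\theta_r=\lambda_rt$, with frequencies to be chosen successively. For $0\le r\le q$ let
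\[
\dot\gamma_r=F(t,\gamma_r,v+a_r\sqrt\nu),\qquad\dot Y_r=L(t,\gamma_r,v+a_r\sqrt\nu)+s_rA\nu,
\]
with $\gamma_r(0)=\gamma(0)$ and $Y_r(0)=V(0,\gamma(0))$. Thus $\gamma_0=\gamma$ and $Y_0=V(t,\gamma)$. The right sides are affine in $a_r$ and $a_r^2+s_r$. By averaging, $(\gamma_{r+1},Y_{r+1})\to(\gamma_r,Y_r)$ uniformly as $\lambda_{r+1}\to\infty$.

Put $\Theta_r(t)=\Theta(t,u(t,a_r,s_r),B(t,s_r))$. Continue the chain for $1\le j\le q$ by
\[
(\gamma_{q+j},Y_{q+j})=(\gamma_q,Y_q),\qquad\Theta_{q+j}(t)=\Theta\big(t,u(t,a_q,0),B((1-j/q)t,0)\big).
\]
By uniform continuity, $|\Theta_{r+1}-\Theta_r|\le\omega$ for all $r$, where $0<\omega=\omega(q)\to0$. Below, constants in $\Oc(\cdot)$ do not depend on $q$, $r$ or the frequencies. We take the frequencies so large that $|\gamma_r-\gamma|\le\omega$.

Let $W_0=V$. For $1\le r\le2q$ let
\[
W_r(t,\x)=Y_r(t)+P_r(t)(\x-\gamma_r(t)),
\]
where $P_r$ is smooth and within $\omega$ of the spatial part of $\Theta_r$. By \eqref{holo},
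\begin{equation}\label{link}
W_r=Y_r\quad\text{and}\quad DW_r=\Theta_r+\Oc(\omega)\quad\text{along }\gamma_r .
\end{equation}

\emph{Step 3: the last link.} The influence matrix of $\Theta_{2q}$ is the constant $B(0,0)$. Adding an arbitrarily small multiple of the invertible matrix $\one\one^\top-I$ turns it into an invertible matrix $B_*$ with zero diagonal.

Take a smooth control $v_*$ uniformly close to $v+a_q\sqrt\nu$. Let $\dot\gamma_*=F(t,\gamma_*,v_*)$ and $\dot Y_*=L(t,\gamma_*,v_*)$, with the same initial data as before. Choose a smooth $P_*$ within $\omega$ of the spatial part of $\Theta_{2q}$ such that $W_*=Y_*+P_*(\x-\gamma_*)$ has feedback $v_*$ and influence matrix $B_*$ along $\gamma_*$. Then $E[W_*]=0$ along $\gamma_*$.

We improve the order of vanishing. Put $\y=\x-\gamma_*(t)$. Suppose that $E[W_*]$ vanishes to order $m\ge1$ in $\y$, with homogeneous Taylor polynomial $R(t,\y)$ of degree $m$. With $M^i$ and smooth dual vectors $\xi^i$ taken along $\gamma_*$, set
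\[
w_i=-\int_0^{\xi^i\cdot\y}(B_*^{-1}R)_i(t,\y-sM^i)\,ds .
\]
This polynomial is homogeneous of degree $m+1$, and $M^i\cdot\nabla w_i=-(B_*^{-1}R)_i$. The velocity $F(t,\x,u^{W_*})$ equals $\dot\gamma_*$ on the curve. So \eqref{id2} shows that $E[W_*+w]$ vanishes to order $m+1$.

After four such corrections, $E[W_*]$ vanishes to order five, and the differential along $\gamma_*$ is unchanged. We use $(\gamma_*,Y_*,W_*)$ as link number $2q+1$. It satisfies \eqref{link} with $\Theta_{2q+1}=\Theta_{2q}$.

\emph{Step 4: gluing.} Let $O$ be a thin neighborhood of the graph of $\gamma$ on which $DV$ is within $\omega$ of $\mathcal K$. Fix times $T'=t_0>t_1>\dots>t_{2q+1}>T'-\eta$. We construct $C^1$ functions $V^r$, starting from $V^0=V$, such that $V^r=W_r$ near the graph of $\gamma_r$ over $[0,t_r]$.

Given $V^r$, take a cut-off $\chi$ that equals one near the graph of $\gamma_r$ over $[0,t_{r+1}]$. Let its support be a compact subset of $O$ on which $t<t_r$, $V^r=W_r$ and $DW_r=\Theta_r(t)+\Oc(\omega)$. Put
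\[
\phi(t)=(W_{r+1}-W_r)(t,\gamma_{r+1}(t)).
\]
We can now make $\phi$ and $\gamma_{r+1}-\gamma_r$ as small as we like. For $r<q$ we choose $\lambda_{r+1}$ large. For $q\le r<2q$ both vanish. For $r=2q$ we choose $v_*$ close enough. Then \eqref{link} gives $D(W_{r+1}-W_r)=\Oc(\omega)$ along $\gamma_{r+1}$, and hence $\dot\phi=\Oc(\omega)$.

With a fixed bump function $\psi$ that equals one near $0$, set
\[
V^{r+1}=V^r+\chi\Big[\phi+\psi\Big(\frac{\x-\gamma_{r+1}(t)}{\varrho}\Big)(W_{r+1}-W_r-\phi)\Big].
\]
The function $W_{r+1}-W_r-\phi$ vanishes on $\gamma_{r+1}$. For small $\varrho$ it is therefore $\Oc(\omega\varrho)$ on the support of the bump. It follows that $D(V^{r+1}-V^r)=\Oc(\omega)$, and that $V^{r+1}-V^r$ is as small as we like. Moreover $V^{r+1}=W_{r+1}$ near the graph of $\gamma_{r+1}$ over $[0,t_{r+1}]$.

The errors do not accumulate, because each modification is made where $DV^r=\Theta_r+\Oc(\omega)$. So on all of $O$, the differentials of $V^*=V^{2q+1}$ are within $\Oc(\omega)$ of $\mathcal K$. In particular $E[V^*]=\Oc(\omega)$.

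\emph{Step 5: correction.} Let $\Omega$ be $O$ minus the graph of $\gamma_*$ over $[0,T'-\eta]$. Let $\mathsf d\le1$ be the distance to the complement of $\Omega$ in $[0,T]\times\R^n$. For large $q$, Proposition \ref{correct} applies to $V^*$ on $\Omega$, with $\eps=2|E[V^*]|+\omega\mathsf d^5$ and with tolerance $\omega\mathsf d^2$ for the values.

Since $E[V^*]$ is continuous and vanishes off $\Omega$, the correction extends by zero to a $C^1$ function. We obtain a solution $V'$ that satisfies a). For $t\le T'-\eta$ and $\x$ near $\gamma_*(t)$, Step 3 shows that $\eps^{1/5}$ is at most a constant times $|\x-\gamma_*(t)|$. The same then holds for $|F(t,\x,u^{V'})-\dot\gamma_*(t)|$. By Gronwall's lemma, $\gamma_*$ is the only trajectory from $\gamma(0)$. This proves b).

For c), let $R^2=\max_i(\nu_i+z_i^2)$ at a given time. Then $\frac12R^2\le\max_i(Bz)_i\le bR$, so $R\le2b$. On $\mathcal K$ we thus have $|\Gamma_{ii}|\le10b$ and $|\Gamma_{ik}|\le(5+10\ab)b/N$ for $k\ne i$. The remaining errors are $\Oc(\omega^{1/5})$, which is below $1/N$ for large $q$.
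\end{proof}

\subsection{Transport Equation}

\begin{proof}[Proof of Theorem \ref{thm2}]
\emph{i)} For any population and any control $v$ with path $y$, the chain rule and \eqref{master} give
\[
J(t,x,v)=U(t,x,g_t)+\int_t^T\Big(\E\big[K_0(s,y_s,X_s,g_s)z_s\big]-\frac12\big(v_s-u^*(s,y_s,g_s)\big)^2-\frac\ab2\E z_s^2\Big)ds .
\]
The condition $z=0$ is a Lipschitz McKean--Vlasov equation, so it defines exactly one population. By the identity, this population is an MFG solution with $h=U$.

Conversely, take any MFG solution. From time $t$ on, compare the optimal path $X$ with the path that follows the feedback $u^*$. The two differ by at most $C\int_t^T|z|$, and $K_0$ is Lipschitz. Hence
\[
\frac12\int_t^Tz^2\le C\int_t^T\E|z|\ \int_t^T|z|,\qquad\text{and so}\qquad\int_t^T\E z^2\le C\Big(\int_t^T\E|z|\Big)^2 .
\]
By the Cauchy--Schwarz inequality, $z=0$ on a final interval of fixed length. Repeating the argument gives $z=0$ on $[0,T]$. The same proof works from every initial time and every compactly supported law.

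\emph{ii)} Let $\x(t)$ be trajectories of the equilibria $V^N$. The players stay in a fixed ball. Apply Theorem \ref{thm1} i) from time $t$, along subsequences on which $\mu_{\x(t)}$ converges. With the uniqueness just proved, it gives $\max_i|V_i^N-U_i^N|(t,\x(t))\to0$ for every $t$.

Put $z=u^{V^N}-u^{U^N}$ along the trajectory. By \eqref{id1},
\[
\frac d{dt}(U^N-V^N)(t,\x(t))=E[U^N]+B[U^N]z-Az^2 .
\]
Multiply by $A^{-1}$, integrate, and use \eqref{kernel} and $E_i[U^N]=\Oc(1/N)$. For all $s<t$ we obtain
\[
\max_i\Big|\int_s^t\Big(\frac1N\sum_kK(x_i,x_k)z_k-z_i^2\Big)\Big|\to0 .
\]
Extract a limit population as in Step 2 of the proof of Theorem \ref{thm1}. The first term passes to the limit, because the paths converge uniformly and the controls weakly. The integral of $z_i^2$ is weakly lower semicontinuous. So, almost surely, \eqref{adm} holds after integration over every rational interval. Hence it holds for almost every $t$.

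\emph{iii)} We regard $(X_0,z)$ as the data of the population. The paths then solve the Lipschitz equation \eqref{mv} with $u=u^*+z$.

We first make \eqref{adm} strict. Put $c=1/(2\|\zeta\|_\infty^2)$. The process $c\,\zeta(t,X_t,g_t)$ satisfies \eqref{adm} along the given paths with margin $c/2$. Replace $z$ by
\[
(1-\vartheta_t)z_t+\vartheta_tc\,\zeta(t,X_t,g_t),\qquad\vartheta_t=\vartheta e^{Rt}\le1 .
\]
By convexity, this process has margin $c\vartheta_t/2$ along the old paths. By Gronwall's lemma the paths move by at most $C\vartheta_t/R$, with $C$ independent of $R$. For a fixed large $R$, a positive margin thus remains along the new paths. The new flow tends to the old one as $\vartheta\to0$.

Next extend $z$ by reflection and mollify it in time. The paths change by a uniformly small amount, and $K$ is Lipschitz in time along them. By Jensen's inequality a positive margin remains.

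We may therefore assume that the law of $(X_0,z)$ has compact support $\Sigma\subset\R^d\times C([0,T])$, and that \eqref{adm} holds with a uniform margin on $\Sigma$ for all $t$. The general case follows by a diagonal argument, since the constants in the bounds on the equilibria below do not depend on the population.

Choose $(y_i,z_i)\in\Sigma$, $i\le N$, whose empirical laws converge to the law of $(X_0,z)$. After relabelling, $\frac1N\sum_i|y_i-x_i^N|\to0$. The set $\Sigma$ projects onto the support of $g_0$, which contains every $x_i^N$. After changing $o(N)$ of the pairs we thus have $\max_i|y_i-x_i^N|\to0$.

Let $V^N$ be the equilibrium of Proposition \ref{exist}. Let $\gamma^N$ solve $\dot\gamma=F(t,\gamma,u^{V^N}+z)$ from $\x^N$, with $z=(z_i)_i$. By \eqref{kernel} and Gronwall's lemma, $\gamma_i^N$ differs from the path of the population with data $(y_i,z_i)$ by $o(1)$, uniformly in $i$ and $t$. By \eqref{kernel} and the margin, $A^{-1}B[V^N]z-z^2>0$ along $\gamma^N$ for large $N$.

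Apply Proposition \ref{steer} with $T'=T-1/N$ and $\eta\le1/(2N)$. The terminal values are unchanged, so we obtain a classical equilibrium. By \eqref{close}, \eqref{dual}, a) and c), it satisfies \eqref{Lions} and is within $C/N$ of $U^N$. Each of its trajectories from $\x^N$ stays within $1/N$ of $\gamma^N$ up to time $T-2/N$, and the players have bounded speed afterwards. So the empirical flows converge to the given flow.

\emph{iv)} For $0\le c\le\|\zeta\|_\infty^{-2}$, the feedback $z_t=c\,\zeta(t,X_t,g_t)$ defines an admissible population. If two values of $c$ gave the same flow, then $\mh\zeta+\mb\,\E\zeta=0$ along it. This means $\zeta=-\beta\,\E\zeta$. Since $\E\beta>-1$, it forces $\zeta=0$, which contradicts Assumption \ref{A3} c).
\end{proof}

\section{Financial Market Model}

Frank, Herty and Trimborn propose a fully rational version of the Levy--Levy--Solomon market as a way to test whether booms and crashes require irrational agents \cite[Section 4]{FHT}. In their simplified model, the risky investments evolve by
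\[
\dot x_i=\Big(c_1+\frac{c_2}N\sum_ku_k\Big)\frac{x_i}{\rho}+u_i,\qquad\rho=\frac1N\sum_kx_k,\qquad c_1,c_2>0,
\]
and the stock price is a multiple of $\rho$. Here $\ab=0$ and $p=0$, and the running cost $l$ is left free. We consider the game on the state space $\{\rho>0\}$, with no constraint on individual holdings.

We take $l=-\varsigma\rho$ with $\varsigma=\pm1$, so the agents prefer high prices or low prices. The formal MFG limit then has $u^*=0$ and predicts steady growth, $\dot\rho=c_1$.

\begin{corollary}
Let $\varrho:[0,T]\to(0,\infty)$ be Lipschitz, with
\[
0\le\varsigma\,(\dot\varrho-c_1)\le2(1+c_2)^2(T-t)\quad\text{for almost every }t .
\]
Let the initial investments be uniformly bounded, with mean $\varrho(0)$. For all large $N$ there are classical equilibria that satisfy \eqref{Lions} and such that $\rho\to\varrho$ uniformly along all their trajectories from these initial states. Their values converge to the MFG value $\varsigma\big((T-t)\rho+\frac{c_1}2(T-t)^2\big)$.
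\end{corollary}

\begin{proof}
We have $\dot\rho=c_1+\frac{1+c_2}N\sum_ku_k$. Hence $V_i=\varsigma(T-t)\rho+C_N(t)$ is a classical equilibrium for a suitable function $C_N=\frac{\varsigma c_1}2(T-t)^2+\Oc(1/N)$. Its feedback, influence matrix and dual vectors are
\[
u_i^V=B_{ik}=\frac{\varsigma(1+c_2)(T-t)}N\quad(k\ne i),\qquad\xi_j^k=\delta_{jk}-\frac{c_2}{1+c_2}\,\frac{x_k}{N\rho}.
\]
Since $A=\frac12I$, a deviation $z=\mathsf z(t)\one$ satisfies the hypothesis of Proposition \ref{steer} whenever
\[
0<\varsigma\,\mathsf z<2\Big(1-\frac1N\Big)(1+c_2)(T-t).
\]
Choose continuous functions $\mathsf z$ with this property that converge in $L^1$ to $(\dot\varrho-c_1)/(1+c_2)$. Along the resulting curves $\rho\to\varrho$ uniformly, and the ratios $x_k/\rho$ stay bounded. Now apply Proposition \ref{steer} with $T'\to T$ and $\eta\to0$. Outside the modified region $\dot\rho=c_1+\Oc(1/N)>0$, so all trajectories stay in $\{\rho>0\}$.
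\end{proof}

\paragraph{Discussion of the financial market model}
For $\varsigma=1$ the price can boom at arbitrary times. For $\varsigma=-1$ it can alternate at arbitrary times between steady growth and falls, as long as $2(1+c_2)^2(T-t)>c_1$. These movements involve no news and no bounded rationality, and each agent has an influence of order $1/N$ on the value of any other. The example uses special objectives and makes no claim about the statistics of real returns.

\section{Conclusion}

For the deterministic games considered here, vanishing influence identifies the limiting values: they are values of the mean field game. It does not identify the motion of the population. Under Assumption \ref{A3}, the possible limits for classical equilibria are exactly the flows that satisfy \eqref{adm}. The MFG transport equation describes one of them, and a vanishing fraction of noise traders selects it.

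Vanishing influence remains a hypothesis on the equilibria. We have constructed equilibria that satisfy it, but we do not claim that all equilibria do. We also leave open whether the other admissible flows can occur when the initial states are drawn from a density after the equilibrium has been fixed.

\end{document}
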